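# Spectral Schedule Design from Samples: A Sharp Lower Bound for DDIM on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Benita, Elad and Keshet showed that a noise schedule can be designed without consulting the denoiser: fit a Gaussian to the data, then minimize a closed-form expression for the Wasserstein-2 error of DDIM. The fit comes from finitely many samples, and for high-resolution data there can be fewer samples than dimensions.

We determine how well any rule that sees only the samples can perform. The data are centered Gaussian in dimension $d$ with arbitrary unknown covariance. DDIM uses the exact denoiser and runs from pure noise to zero noise in $S$ steps. The *regret* of a rule is the worst-case ratio of its expected error to the error of the best schedule for the true covariance. With $n$ samples, $n$ large, and $\kappa=d/(n\log^2n)$, the optimal regret has order $\min\{S,\log(2+\kappa)\}$. As $n\to\infty$, it tends to $1$ if $\kappa\to0$. It equals $(1+o(1))\,\pi^{-2}\log\kappa$ if $\kappa\to\infty$ and $S\gg\log\kappa$. By comparison, optimizing for the sample covariance has regret at least of order $\min\{S,\sqrt{d/n}\}$. Under the Kullback–Leibler loss, every rule has infinite regret when $n<d$ and $S\ge2$.

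## 1 Introduction

A diffusion sampler visits finitely many noise levels, and their placement affects the quality of its output. For Gaussian data, Benita, Elad and Keshet [1] write the DDIM sampler [2] as a transfer function acting on the eigenvalues of the covariance. They obtain a *spectral schedule* by minimizing the resulting error. The method needs no evaluations of a trained network, since its inputs are a mean and a covariance estimated from the dataset.

Their analysis treats this estimate as exact. That is questionable at high resolution: a set of $70{,}000$ color images of size $1024\times1024$ has about $45$ dimensions per sample. We ask how much is lost by designing the schedule from samples, and how much of the loss a better method could recover.

We answer both questions within the Gaussian model of [1]. Let $T$ be the trace of the covariance. With $n$ samples, one can tune a schedule to the eigenvalues above roughly $T/(n\log^2n)$. Eigenvalues far below $T/d$ carry negligible energy. Between these two scales lies a *blind band*, of logarithmic width about $\log\kappa$. We construct covariances that put almost all of their energy at one point of this band, while the samples reveal almost nothing about which point. A schedule must then cover the whole band, and we compute the price of doing so.

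Our contributions, all for Gaussian data and an exact denoiser, are as follows. (i) We prove a lower bound on the regret of every rule that designs a schedule from samples alone. (ii) We give a rule that matches it up to constants for all $d$, $S$ and large $n$. The leading constant $1/\pi^2$ also matches when $n\to\infty$ and $1\ll\log\kappa\ll S$. (iii) We show that plugging in the sample covariance costs a power of $d/n$ when $S$ is large, where a logarithm suffices. (iv) We show that for the other loss studied in [1], the Kullback–Leibler divergence, no rule has finite regret with fewer than $d$ samples and at least two steps.

## 2 Background

The target is $\mathcal N(0,\Sigma)$ on $\mathbb R^d$. Here $\Sigma\neq0$ is positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and trace $T$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript marks dependence on a parameter.

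Let $1=\bar\alpha_0>\dots>\bar\alpha_S=0$. These are the constraints of [1] with both endpoint tolerances set to zero. DDIM draws $\mathbf x_S\sim\mathcal N(0,I)$ and iterates
$$
\mathbf x_{s-1}=\sqrt{\bar\alpha_{s-1}}\,\hat{\mathbf x}+\sqrt{\tfrac{1-\bar\alpha_{s-1}}{1-\bar\alpha_s}}\,\big(\mathbf x_s-\sqrt{\bar\alpha_s}\,\hat{\mathbf x}\big),\qquad
\hat{\mathbf x}=\sqrt{\bar\alpha_s}\,\Sigma\big(\bar\alpha_s\Sigma+(1-\bar\alpha_s)I\big)^{-1}\mathbf x_s .
$$
As shown in [1], step $s$ multiplies an eigendirection of variance $\lambda$ by a scalar, which simplifies to
$$
G_s(\lambda)=\frac{\sqrt{\bar\alpha_s\bar\alpha_{s-1}}\,\lambda+\sqrt{(1-\bar\alpha_s)(1-\bar\alpha_{s-1})}}{\bar\alpha_s\lambda+1-\bar\alpha_s}.
$$

The noise levels $\sigma_s=\sqrt{(1-\bar\alpha_s)/\bar\alpha_s}$ run from $0$ to $\infty$. We identify a schedule with its finite set $A\subset(0,\infty)$ of interior levels, so that it has $|A|+1$ steps. Let $\mathcal A_S$ be the set of schedules with at most $S$ steps. The Wasserstein-2 error of a schedule and its optimal value are given by
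$$
W_\Sigma(A)^2=\sum_i\Big(\sqrt{\lambda_i}-\prod_sG_s(\lambda_i)\Big)^2,\qquad W^*_\Sigma(S)=\min_{A\in\mathcal A_S}W_\Sigma(A).
$$

A *design rule* is a possibly randomized map from $n$ independent samples of the target to a schedule $\hat A\in\mathcal A_S$. It may use unlimited computation, but it may not query the denoiser. The optimal regret is
$$
\mathcal R(n,d,S)=\inf_{\hat A}\ \sup_{\Sigma}\ \frac{\mathbb E\,W_\Sigma(\hat A)}{W^*_\Sigma(S)}\ \ge 1 .
$$

## 3 Analysis of the frequency response

This section is deterministic. Its proofs are in Appendix A.

### 3.1 The response in angular form

For $\lambda>0$, put $\mathbf w_s=(\sqrt{\bar\alpha_s\lambda},\sqrt{1-\bar\alpha_s})$. Then $G_s=\langle\mathbf w_{s-1},\mathbf w_s\rangle/\|\mathbf w_s\|^2$, and the angle between consecutive vectors is
$$
\Delta_s=\arctan(\sigma_s/\sqrt\lambda)-\arctan(\sigma_{s-1}/\sqrt\lambda).
$$
These angles sum to $\pi/2$. The norms telescope, so $\prod_sG_s=\sqrt\lambda\prod_s\cos\Delta_s$. Hence
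$$
W_\Sigma(A)^2=\sum_{\lambda_i>0}\lambda_i\,r_A(\lambda_i)^2,\qquad r_A(\lambda)=1-\prod_s\cos\Delta_s .
$$
We call $r_A$ the relative error, and we write $v_A(\lambda)=\sum_s\Delta_s^2$.

**Lemma 3.1.** *For every schedule $A$ and all $\lambda,\lambda'>0$:*

*(a) If $A\subseteq A'$, then $r_{A'}\le r_A$.*

*(b) $\max\{\tfrac14,\tfrac12(1-r_A)\}\,v_A\le r_A\le\tfrac12v_A$.*

*(c) If $A\in\mathcal A_S$, then $r_A(\lambda)\ge r^*_S:=1-\cos^S\frac{\pi}{2S}$. Equality holds for $\mathsf C(\lambda,S)=\{\sqrt\lambda\tan\frac{\pi s}{2S}:0<s<S\}$. Moreover $\frac1{2S}\le r_S^*\le\frac{\pi^2}{8S}$, and $r^*_S\sim\frac{\pi^2}{8S}$ as $S\to\infty$.*

*(d) $r_A(\lambda')\le r_A(\lambda)\max\{\lambda/\lambda',\lambda'/\lambda\}$.*

The schedule $\mathsf C(\lambda,S)$ is the isotropic optimum of Sabour, Fidler and Kreis [3]. Part (c) gives
$$
W^*_\Sigma(S)\ge\sqrt T\,r_S^*\ge\frac{\sqrt T}{2S}. \tag{1}
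$$
The next lemma lets us set aside a small fraction of the steps at small cost, whatever the spectrum.

**Lemma 3.2.** *For $1\le S'\le S$, we have $W^*_\Sigma(S')\le(S/S')^{12}\,W^*_\Sigma(S)$.*

### 3.2 Covering a band of eigenvalues

Fix $0<a\le b$ and put $\ell=\frac12\log(b/a)$. A geometric grid with tapered ends covers the band $[a,b]$.

**Lemma 3.3.** *For every $m\ge1$ there is an $m$-step schedule $\mathsf B=\mathsf B(a,b,m)$ such that, with $h=(\ell+8)/m$,*
$$
r_{\mathsf B}(\lambda)\le h\max\{1,a/\lambda,\lambda/b\}^{1/8}\qquad\text{for all }\lambda>0 .
$$
*If $0<\eta<1$ and $a/\eta^2\le\lambda\le\eta^2b$, then also $r_{\mathsf B}(\lambda)\le h(\frac14+\eta)$.*

On a wide band, no schedule does appreciably better on average. This remains true after truncating the error, which rules out gains from abandoning a small part of the band.

**Lemma 3.4.** *Let $a<b$, $0<\eta\le\frac12$, $m=\lceil\eta S+(\ell+8)/\eta\rceil$ and $h=(\ell+8)/m$. Let $\log\lambda$ be uniform on $[\log a,\log b]$. Then every $A\in\mathcal A_S$ satisfies*
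$$
\mathbb E\min\{r_A(\lambda),h\}\ge\gamma_\eta\,\frac{(\ell-3/\eta)_+^2}{4\ell\,(S+m)},\qquad\gamma_\eta=(1-\eta)e^{-2\eta}\tanh(1/\eta).
$$

When $1\ll\ell\ll S$, covering the band therefore costs about $\log(b/a)/(8S)$. A known eigenvalue costs about $\pi^2/(8S)$. The ratio of these two quantities gives the constant in our main theorem.

## 4 Optimal schedules from samples

**Theorem 4.1.** *In the setting of Section 2, let $\kappa=d/(n\log^2n)$.*

*(a) There are absolute constants $c,C,n_0$ such that for all $n\ge n_0$ and all $d,S\ge1$,*
$$
c\min\{S,\log(2+\kappa)\}\le\mathcal R(n,d,S)\le C\min\{S,\log(2+\kappa)\}.
$$

*(b) If $n\to\infty$ and $\kappa\to0$, then $\mathcal R(n,d,S)\to1$ uniformly in $S$.*

*(c) If $n\to\infty$, $\kappa\to\infty$ and $S/\log\kappa\to\infty$, then*
$$
\mathcal R(n,d,S)=\frac{1+o(1)}{\pi^2}\,\log\frac{d}{n\log^2n}.
$$

Thus, as $n,d,S\to\infty$, the regret tends to $1$ if $n\gg d/\log^2d$ and diverges if $n\ll d/\log^2d$. With $n=d^\gamma$ for a fixed $0<\gamma<1$, and $S\gg\log d$, it is asymptotic to $(1-\gamma)\pi^{-2}\log d$.

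The lower bounds are proved in Appendix B and the upper bounds in Appendices C and D. We describe the main ingredient of each here.

### 4.1 What the samples cannot reveal

Suppose the eigenbasis of $\Sigma$ is uniformly random. The samples then carry no more information about the eigenvalues than their $n\times n$ Gram matrix. This matrix is distributed as $\sum_i\lambda_i\mathbf z_i\mathbf z_i^\top$, with independent $\mathbf z_i\sim\mathcal N(0,I_n)$.

Let $\nu$ be a finitely supported measure on $(0,1]$. Form a random spectrum consisting of $4n$ ones and, independently for each atom $t$, a Poisson number of copies of $t$ with mean $\nu(\{t\})/t$. Let $P_\nu$ be the law of the resulting Gram matrix.

**Lemma 4.2.** *Let $n\ge4$ and $K\le n$. If $\nu$ and $\nu'$ have the same moments of orders $0,\dots,K$, then*
$$
\mathrm{TV}(P_\nu,P_{\nu'})\le10\,\nu((0,1])\,n^{3/2}\,2^{-K/2}.
$$

The bound involves the energy of the hidden eigenvalues and not their number, so it applies however large $d$ is. We use it to slide a dominant eigenvalue across the blind band while a small amount of compensating energy keeps the moments fixed. The compensation is arranged so that a schedule that knows $\Sigma$ can handle it cheaply.

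### 4.2 A rule that attains the bound

Call $f:(0,\infty)\to(0,\infty)$ *regular* if $f(\lambda')\le f(\lambda)\max\{\lambda/\lambda',\lambda'/\lambda\}^2$ for all $\lambda,\lambda'$. By Lemma 3.1(d), every $r_A^2$ is regular. Let $\hat T$ be the mean squared norm of the first $\lfloor n/3\rfloor$ samples.

**Lemma 4.3.** *Let $0<\delta<1$ and $n\ge n_\delta$. From the samples one can construct a number $0<\lambda_0\le C_\delta\hat T/(n\log^2n)$ and a functional $\hat F$ with the following property. For every $d$ and $\Sigma$, with probability at least $1-n^{-1/2}$, we have $T/2\le\hat T\le2T$ and, simultaneously for all regular $f$,*
$$
|\hat F(f)-F(f)|\le\delta\big(F(f)+Tf(\lambda_0)\big),\qquad F(f):=\sum_i\lambda_if(\max\{\lambda_i,\lambda_0\}).
$$

The error scales with $f$, which is what makes Theorem 4.1 uniform in $S$. Our rule chooses some levels by minimizing the estimated loss $\hat F$. It covers the eigenvalues below $\lambda_0$ with a band schedule.

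## 5 Related work

The closest work is [1], which supplies the transfer function, the two losses and the plug-in rule. The isotropic optimum is from [3]. An angular description of DDIM appears in [4]. Equalizing steps against a clock, as we do in Lemma 3.3, is a standard device; see [5].

Later analyses of the Gaussian model [6, 7] take the spectrum as given. Becker et al. [8] assume a known interval containing the spectrum and find minimax samplers in a class larger than DDIM, at a cost logarithmic in the condition number. In our problem no interval is given, and its effective width is set by the sample size.

Wainwright [9] obtains certified data-dependent schedules for a stochastic sampler on general targets, using evaluations of the denoiser. Upper bounds on the sample complexity of tuning polynomial schedules for flow matching appear in [10]. The lower bounds of [11] count score queries. We know of no earlier lower bound on the number of samples needed to design a schedule.

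Our statistical tools come from property estimation. Poissonized moment matching, and the use of polynomial approximation near zero with a plug-in estimate elsewhere, follow [14, 15]. The cycle estimator of spectral moments appears in [13], and Kong and Valiant [12] use it to estimate bounded covariance spectra. Factors of $\log^2d$ also arise in quantum spectrum estimation [16, 17], where relative-error estimates and Chebyshev moments play roles like those in Appendix C. The second-moment formula for a spiked Wishart model is standard [18].

Additive guarantees for the spectrum, such as those of [12], do not give Theorem 4.1. We need a multiplicative guarantee for arbitrary spectra and arbitrary $S$. Part (c) also concerns a regime in which most of the energy cannot be located at all.

## 6 Examples

Two explicit examples complement Theorem 4.1. Both are proved in Appendix E.

### 6.1 The empirical Gaussian distribution

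The plug-in rule minimizes $W_{\hat\Sigma}$ over $\mathcal A_S$, where $\hat\Sigma=\frac1n\sum_j\mathbf x^{(j)}\mathbf x^{(j)\top}$ is the sample covariance. It already fails on white noise.

**Theorem 6.1.** *Let $\Sigma=I_d$ and $n\le d$. With probability at least $1-2e^{-n/2}$, every plug-in schedule $\hat A$ satisfies*
$$
W_\Sigma(\hat A)\ge c\min\{S,\sqrt{d/n}\}\,W^*_\Sigma(S).
$$

For $n\approx d/\log d$ and $d,S\to\infty$, the regret of the plug-in rule therefore diverges, while the optimal regret tends to $1$.

### 6.2 The Kullback–Leibler loss

For nonsingular $\Sigma$, the divergence $D_{\rm KL}(\text{target}\,\|\,\text{output})$ equals
$$
\mathrm{KL}_\Sigma(A)=\sum_i\psi\big(1-r_A(\lambda_i)\big),\qquad\psi(x)=\tfrac12(x^{-2}-1)+\log x .
$$

**Theorem 6.2.** *If $n<d$ and $S\ge2$, then every design rule satisfies*
$$
\sup_{\Sigma\succ0}\ \frac{\mathbb E\,\mathrm{KL}_\Sigma(\hat A)}{\min_{A\in\mathcal A_S}\mathrm{KL}_\Sigma(A)}=\infty .
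$$

## 7 Discussion

For the Wasserstein loss and large $S$, the plug-in rule needs at least order $d$ samples to have bounded regret. A better rule reduces this to order $d/\log^2d$, and no rule reduces it further. Well below that threshold, and with $S\gg\log\kappa$, it is asymptotically minimax to spend almost all steps on a geometric grid across the blind band.

**Limitations:** The results concern DDIM with an exact denoiser, exact endpoints and centered Gaussian data. The lower bound is a worst case over covariances with unknown eigenbasis. It does not apply when the covariance is known to be circulant, or when the designer may query the denoiser. We have not optimized $n_0$ or the running time of our rule, and we make no claim about its performance at practical sample sizes.

## A The Frequency Response

### A.1 Proof of Lemma 3.1

(a) Inserting a level splits one angle into two, and $\cos(x+y)\le\cos x\cos y$.

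(b) On $[0,\pi/2]$ we have $1-t^2/2\le\cos t\le e^{-t^2/2}$. Hence $1-e^{-v_A/2}\le r_A\le v_A/2$. Since $v_A\le\pi^2/4$, the left side is at least $v_A/4$. If $r_A<1$, then also $v_A/2\le-\log(1-r_A)\le r_A/(1-r_A)$.

(c) Pad with zero angles to get exactly $S$ of them. By convexity of $-\log\cos$, the product of cosines is largest for equal angles. The bounds in the proof of (b) then give $1-e^{-\pi^2/(8S)}\le r_S^*\le\pi^2/(8S)$, which implies the stated estimates.

(d) The case $A=\emptyset$ is trivial. Otherwise
$$
\tan^2\Delta_s=\frac{\lambda(\sigma_s-\sigma_{s-1})^2}{(\lambda+\sigma_s\sigma_{s-1})^2},
$$
read as $\lambda/\sigma_{s-1}^2$ when $\sigma_s=\infty$. Replacing $\lambda$ by $\lambda'$ multiplies this by at most $\omega=\max\{\lambda/\lambda',\lambda'/\lambda\}$. Since $1+\omega t\le(1+t)^\omega$, we get
$$
1-r_A(\lambda')\ge(1-r_A(\lambda))^\omega\ge1-\omega\, r_A(\lambda).\qquad∎
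$$

### A.2 Proof of Lemma 3.2

Let $S\ge2$. By Lemma 3.1(a), there is an optimal $A$ with exactly $S$ steps. Deleting $\sigma_s$ increases $r_A(\lambda)$ by
$$
\delta_s=\sin\Delta_s\sin\Delta_{s+1}\prod_{t\ne s,s+1}\cos\Delta_t\le\Delta_s\Delta_{s+1}.
$$
Thus $\sum_s\delta_s\le v_A\le4r_A$, and so $\sum_s[(r_A+\delta_s)^2-r_A^2]\le24r_A^2$. Weight by $\lambda_i$, sum over the eigenvalues, and average over the $S-1$ possible deletions. This gives
$$
W_\Sigma^*(S-1)^2\le\Big(1+\frac{24}{S-1}\Big)W_\Sigma^*(S)^2\le\Big(\frac S{S-1}\Big)^{24}W_\Sigma^*(S)^2 .
$$
Iterating proves the lemma. ∎

### A.3 Proof of Lemma 3.3

Put $u_s=\log\sigma_s$, $x=\frac12\log\lambda$ and $\varphi(u)=1/(2\cosh u)$. Then
$$
\Delta_s=\int_{u_{s-1}}^{u_s}\varphi(u-x)\,du,\qquad\varphi(u)\le e^{-|u|},\qquad\int_{-R}^R\varphi^2=\tfrac12\tanh R .
$$
Let $\mathcal I=[\frac12\log a,\frac12\log b]$ and $q(u)=e^{-\operatorname{dist}(u,\mathcal I)/4}$, so that $\int q=\ell+8$. Choose the levels so that each of the $m$ steps has $q$-mass $h$. By Cauchy–Schwarz on each step,
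$$
r_{\mathsf B}\le\frac{v_{\mathsf B}}2\le\frac h2\int\frac{\varphi(u-x)^2}{q(u)}\,du .
$$
Now $1/q(u)\le e^{|u-x|/4}/q(x)$, so the integrand is at most $e^{-|u-x|}/q(x)$. The integral is thus at most $2/q(x)$, which proves the first bound.

In the second case, $q(u)=1$ for $|u-x|\le\log(1/\eta)$. That range contributes at most $\frac12$ to the integral, and the rest contributes at most $2\eta$. ∎

### A.4 Proof of Lemma 3.4

The schedule $A'=A\cup\mathsf B(a,b,m)$ has fewer than $S+m$ steps. On $[a,b]$ it satisfies $r_{A'}\le\min\{r_A,h\}\le\eta$. Hence $r_{A'}\ge\frac{1-\eta}2v_{A'}$ there.

Every closed subinterval of $\mathcal I$ of length $\eta$ contains the logarithm of a level of $A'$. Consider the steps $[u_{s-1},u_s]$ of $A'$ that lie in $\mathcal I$ at distance at least $1/\eta$ from its ends. Their lengths $h_s$ are at most $\eta$, and they sum to at least $\ell-2/\eta-2\eta\ge\ell-3/\eta$.

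Since $|(\log\varphi)'|\le1$, each such step has $\Delta_s\ge e^{-\eta}h_s\varphi(u_s-x)$. Averaging over $x\in\mathcal I$ gives
$$
\mathbb E\,r_{A'}(\lambda)\ge\frac{1-\eta}{2\ell}\cdot e^{-2\eta}\cdot\frac{\tanh(1/\eta)}2\sum_sh_s^2 .
$$
Finally, $\sum_sh_s^2\ge(\ell-3/\eta)_+^2/(S+m)$ by Cauchy–Schwarz. ∎

## B The Lower Bound

### B.1 Proof of Lemma 4.2

**Reduction to one eigenvalue.** Let $\mathsf W$ be the law of $\sum_{i\le4n}\mathbf z_i\mathbf z_i^\top$, and let $Q_t$ be the law of $t\,\mathbf z\mathbf z^\top$. Put $M_\nu=\int t^{-1}(Q_t-Q_0)\,\nu(dt)$. In the convolution algebra of finite signed measures, $P_\nu=\mathsf W*\exp(M_\nu)$. Therefore
$$
P_\nu-P_{\nu'}=\int_0^1\mathsf W*(M_\nu-M_{\nu'})*\exp(M_{s\nu+(1-s)\nu'})\,ds .
$$
The last factor is a probability measure, so
$$
2\,\mathrm{TV}(P_\nu,P_{\nu'})\le\|\mathsf W*(M_\nu-M_{\nu'})\|_1. \tag{2}
$$

**Second moments.** For $0<t\le1$, the measure $\mathsf W*Q_t$ is the Gram law of $n$ samples from $\mathcal N(0,I-(1-t)\mathbf u\mathbf u^\top)$, where $\mathbf u$ is a uniform unit vector in $\mathbb R^{4n+1}$. Take the likelihood ratio of these samples against standard Gaussian ones, and average it over $\mathbf u$. The result is rotation invariant, hence a function of the Gram matrix. It is therefore the density $L_t$ of $\mathsf W*Q_t$ with respect to $\mathsf W*Q_1$.

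For centered Gaussian densities with covariances $0\prec\Sigma_1,\Sigma_2\preceq I$,
$$
\int\frac{p_{\Sigma_1}p_{\Sigma_2}}{p_I}=\det\big(I-(I-\Sigma_1)(I-\Sigma_2)\big)^{-1/2}.
$$
So, in $L^2(\mathsf W*Q_1)$ and with $\mathbf u'$ an independent copy of $\mathbf u$,
$$
\langle L_t,L_{t'}\rangle=\mathbb E\big(1-(1-t)(1-t')\langle\mathbf u,\mathbf u'\rangle^2\big)^{-n/2}=\sum_{k\ge0}c_k(1-t)^k(1-t')^k. \tag{3}
$$
In terms of rising factorials,
$$
c_k=\frac{(n/2)_k\,(1/2)_k}{k!\,(2n+1/2)_k}\le\prod_{j=0}^{k-1}\frac{n+2j}{4n+2j}.
$$
The factors with $j<n$ are at most $\frac12$, and the others are at most $\frac{j+n}{j+n+4}$. Thus $c_k\le2^{-k}$ for $k\le n$, and $c_k\le2^{-n}(3n/k)^4$ for $k>n$. It follows that
$$
\sum_{k>K}k^2c_k\le n^22^{-K}+81n^32^{-n}\le82\,n^32^{-K}.
$$
By (3), $L_t$ converges in $L^2$ as $t\downarrow0$. By weak convergence, its limit $L_0$ is the density of $\mathsf W$. So (3) holds for all $t,t'\in[0,1]$.

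**Conclusion.** By Cauchy–Schwarz, the square of the right side of (2) is at most
$$
\Big\|\int\frac{L_t-L_0}t\,(\nu-\nu')(dt)\Big\|_2^2=\sum_{k\ge1}c_k\Big(\int\frac{(1-t)^k-1}t\,(\nu-\nu')(dt)\Big)^2 .
$$
The integrand is a polynomial of degree $k-1$, bounded in absolute value by $k$. The terms with $k\le K$ therefore vanish. The others sum to at most $4\nu((0,1])^2\cdot82n^32^{-K}$. ∎

### B.2 The hard spectra

Fix $0<\eta\le\frac14$ and set
$$
w=\eta^3,\qquad N=n/w,\qquad K=\lceil10\log n\rceil,\qquad a=3N/d,\qquad b=w/K^2 .
$$
Then $2\ell=\log(b/a)=\log\kappa-O_\eta(1)$. We take $n$ and $\kappa$ large enough that $K\le n$ and $\ell\ge1$. In particular, $d\ge n$.

**Interpolation.** For $0\le j\le K$, let $y_j=\sin^2\frac{\pi j}{2K}$ and $t_j=a+(1-a)y_j$. For $j\ge1$ we have $y_j\ge j^2/K^2$ and $t_j/t_1\le j^2$. Let $l_0,\dots,l_K$ be the Lagrange basis polynomials for the nodes $t_j$. We claim that for $\lambda\in[a,b]$,
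$$
|l_j(\lambda)|\le4w/j^2\quad(j\ge1),\qquad|l_0(\lambda)-1|\le7w. \tag{4}
$$
Write $\lambda=a+(1-a)y$ and $y=\sin^2(\phi/2)$, so that $y\le b\le y_1/2$. The function $\Omega(y)=\sin\phi\,\sin K\phi$ is a polynomial of degree $K+1$ with roots $y_0,\dots,y_K$. It satisfies $|\Omega(y)|\le K\sin^2\phi\le4Ky$ and $|\Omega'(y_j)|\ge2K$. Hence, for $j\ge1$,
$$
|l_j(\lambda)|=\frac{|\Omega(y)|}{|\Omega'(y_j)|\,(y_j-y)}\le\frac{4y}{y_j}\le\frac{4w}{j^2}.
$$
The bound on $l_0$ follows from $\sum_jl_j=1$.

**The prior.** For $\lambda\in(a,b]$, define
$$
\nu_\lambda=N\Big[\delta_\lambda+\big(1+7w-l_0(\lambda)\big)\delta_{t_0}+\sum_{j=1}^K\Big(\frac{4w}{j^2}-l_j(\lambda)\Big)\delta_{t_j}\Big].
$$
By (4), this is a nonnegative measure, and its mass is at most $2N$. By the interpolation formula, its moments of orders $0,\dots,K$ do not depend on $\lambda$. Lemma 4.2 gives
$$
\mathrm{TV}(P_{\nu_\lambda},P_{\nu_b})=O_\eta(n^{-1/2}). \tag{5}
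$$

Draw the random spectrum of Section 4.1 from $\nu_\lambda$. Call the sum of the Poisson copies of an atom its *energy*, and let $E$ be the energy at $\lambda$. Let $\mathcal G$ be the event that:

- $N/2\le E\le2N$;
- the energy at $t_0$ is at most $28n$;
- the energy at $t_j$ is at most $16n/j^2$ for every $j\ge1$.

Each upper threshold is at least twice the corresponding mean, and each energy has variance at most its mean. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)=O(K^3/n)$.

On $\mathcal G$ the eigenvalues sum to at most $2N+59n\le3N$, and each is at least $a$. So there are at most $d$ of them. Pad with zeros and conjugate by a Haar orthogonal matrix to obtain $\Sigma$.

**The best schedule for $\Sigma$.** Let $p=\lceil\eta S\rceil$ and $S'=S-3(p-1)\ge(1-3\eta)S$. The schedule
$$
\mathsf C(\lambda,S')\cup\mathsf B(t_0,t_0,p)\cup\mathsf B(t_1,t_1,p)\cup\mathsf B(1,1,p)
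$$
lies in $\mathcal A_S$. On $\mathcal G$, Lemmas 3.1 and 3.3 give
$$
W_\Sigma^*(S)^2\le E\Big(\frac{\pi^2}{8S'}\Big)^2+\frac{64n}{p^2}\Big(4+28+16\sum_{j\ge1}j^{-3/2}\Big).
$$
Since $n\le2\eta^3E$, we obtain $W_\Sigma^*(S)\le(1+C\eta)\sqrt E\,\pi^2/(8S)$. Every schedule has $W_\Sigma(A)\ge\sqrt E\,r_A(\lambda)$. So, on $\mathcal G$,
$$
\frac{W_\Sigma(A)}{W^*_\Sigma(S)}\ge\frac{8S}{\pi^2(1+C\eta)}\,r_A(\lambda). \tag{6}
$$

### B.3 Proof of the lower bounds in Theorem 4.1

Under a Haar eigenbasis, the samples are uniform on their $O(d)$-orbit given their Gram matrix, whatever the eigenvalues. So any rule acts as a randomized function of the Gram matrix. Since $d\ge n$, this function is defined on all positive semidefinite $n\times n$ matrices.

Draw $\lambda$ log-uniformly from $(a,b]$, then draw the spectrum as above. Take $m$ and $h$ from Lemma 3.4. By (6), the regret of the rule is at least
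$$
\frac{8S}{\pi^2(1+C\eta)}\ \mathbb E\big[\min\{r_{\hat A}(\lambda),h\}\,\mathbf 1_{\mathcal G}\big].
$$
Drop the indicator, and then replace $P_{\nu_\lambda}$ by $P_{\nu_b}$. By (5) and the bound on $\mathbb P(\mathcal G^c)$, this changes the expectation by $O_\eta(hn^{-1/2})$. Also $h\le C_\eta\ell/(S+m)$, because $m\ge\eta S$ and $\ell\ge1$.

After the replacement, $\hat A$ is independent of $\lambda$, so Lemma 3.4 applies. We conclude that
$$
\mathcal R(n,d,S)\ge\frac{2\ell}{\pi^2}\cdot\frac S{S+m}\cdot\frac{\gamma_\eta\big(1-\frac3{\eta\ell}\big)_+^2-O_\eta(n^{-1/2})}{1+C\eta}. \tag{7}
$$

For part (a), take $\eta=\frac14$. When $n$ and $\kappa$ exceed absolute constants, (7) is at least $c\,\ell S/(S+\ell)$, which has the required order. For bounded $\kappa$, use $\mathcal R\ge1$.

For part (c), we have $2\ell/\log\kappa\to1$ and $m/S\to\eta$. Divide (7) by $\log\kappa$, take the lower limit, and then let $\eta\to0$. ∎

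## C Estimating the Loss

### C.1 Spectral moments

**Lemma C.1.** *Let $\mathbf y_1,\dots,\mathbf y_n$ be independent samples of $\mathcal N(0,B)$, where $\|B\|\le1$ and $\operatorname{tr}B+3k\le n$. Let $U_k$ be the average of $\langle\mathbf y_{i_1},\mathbf y_{i_2}\rangle\cdots\langle\mathbf y_{i_k},\mathbf y_{i_1}\rangle$ over all $k$-tuples of distinct indices. Then*
$$
\mathbb E\,(U_k-\operatorname{tr}B^k)^2\le2k\,4^k .
$$

*Proof.* Write $\mathbf y_i=B^{1/2}\mathbf g_i$ with $\mathbf g_i$ standard Gaussian, and $\mathbf g_i\mathbf g_i^\top=I+\xi_i$. Expanding the product gives $U_k-\operatorname{tr}B^k=\sum_JV_J$, where $J$ ranges over the nonempty subsets of $\{1,\dots,k\}$. For $|J|=j$, the term $V_J$ is the average over distinct indices of
$$
H(i_1,\dots,i_j)=\operatorname{tr}(B^{a_1}\xi_{i_1}\cdots B^{a_j}\xi_{i_j}),
$$
with exponents $a_l\ge1$ determined by $J$. Terms with different index sets are uncorrelated, so
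$$
\mathbb EV_J^2=\frac1{n(n-1)\cdots(n-j+1)}\sum_{\pi}\mathbb E\big[H(1,\dots,j)\,H(\pi(1),\dots,\pi(j))\big],
$$
where $\pi$ ranges over permutations.

The matrices $\xi_i$ in each trace have $2j$ index slots in total. The identity $\mathbb E[\xi_{ab}\xi_{cd}]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$ turns the sum into one over $2^jj!$ identifications of the slots of the second trace with those of the first. The powers of $B$ in the two traces then define two perfect matchings $\mathfrak m,\mathfrak m'$ of the slots, with $\mathfrak m$ fixed. Each cycle of $\mathfrak m\cup\mathfrak m'$ contributes the trace of a positive power of $B$, which is at most $\operatorname{tr}B$.

A given $\mathfrak m'$ arises at most $2j$ times. Indeed, the second trace is a single cycle, so the identification is determined by $\mathfrak m'$ and the image of one slot. Choosing the partner of one slot and inducting on $j$ gives
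$$
\sum_{\mathfrak m'}x^{\#\text{cycles}}=x(x+2)\cdots(x+2j-2).
$$
Hence
$$
\mathbb EV_J^2\le2j\prod_{l=0}^{j-1}\frac{\operatorname{tr}B+2l}{n-l}\le2k .
$$
The triangle inequality in $L^2$ finishes the proof. ∎

### C.2 Proof of Lemma 4.3

It suffices to treat small $\delta$ and to obtain the bound with $C\delta$ in place of $\delta$. We use three disjoint groups of $n_1=\lfloor n/3\rfloor$ samples.

The first group gives $\hat T$, whose variance is at most $2T^2/n_1$. So $T/2\le\hat T\le2T$ except with probability $8/n_1$. Condition on such a value, and set
$$
\rho=\frac{\hat T}{\delta^2n_1},\qquad\tau=\frac\rho\delta,\qquad K=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad\lambda_0=\frac{2\tau}{(\delta K)^2}.
$$
For large $n$ we have $\lambda_0\le\rho$. Replace $f$ by $f(\max\{\cdot,\lambda_0\})$, which is still regular and is also defined at $0$. Then $F(f)=\sum_i\lambda_if(\lambda_i)$.

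Let $\chi(\lambda)=\min\{1,(\lambda/\rho-1)_+\}$. This cutoff vanishes below $\rho$, equals $1$ above $2\rho$, and is $2$-Lipschitz in $\log\lambda$. Put $g=(1-\chi)f$.

**Large eigenvalues.** We use the following consequence of the theorem of Koltchinskii and Lounici [19]. Let $\hat\Gamma$ be the sample covariance of $n_1$ independent draws from $\mathcal N(0,\Gamma)$, with $\|\Gamma\|\le1$. For $t\ge1$ and $z=(\operatorname{tr}\Gamma+t)/n_1$, we have $\|\hat\Gamma-\Gamma\|\le C(\sqrt z+z)$ with probability at least $1-e^{-t}$.

Let $\hat\Sigma$ be the sample covariance of the second group, with ordered eigenvalues $\hat\lambda_i$. Apply the bound to these samples multiplied by $(\Sigma+\rho I)^{-1/2}$, with $t=\delta^2n_1$. Here $\operatorname{tr}\Gamma\le T/\rho\le2\delta^2n_1$. So, except with probability $e^{-\delta^2n_1}$,
$$
-C\delta(\Sigma+\rho I)\preceq\hat\Sigma-\Sigma\preceq C\delta(\Sigma+\rho I). \tag{8}
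$$
Condition on a second group satisfying (8). Then $|\hat\lambda_i-\lambda_i|\le C\delta(\lambda_i+\rho)$. If $\lambda_i<\rho/2$, then $\chi(\hat\lambda_i)=\chi(\lambda_i)=0$. Otherwise $\hat\lambda_i=(1+O(\delta))\lambda_i$. Hence
$$
\sum_i\hat\lambda_i\,(\chi f)(\hat\lambda_i)=\sum_i\lambda_i\,(\chi f)(\lambda_i)+O(\delta)F(f). \tag{9}
$$

**Small eigenvalues.** Multiply the samples of the third group by $(2\hat\Sigma+2\tau I)^{-1/2}$. Their covariance $B$ has the same ordered eigenvalues $b_i$ as $\frac12\Sigma^{1/2}(\hat\Sigma+\tau I)^{-1}\Sigma^{1/2}$. By (8),
$$
\mu_i:=2\tau b_i=(1+O(\delta))\,\frac{\lambda_i\tau}{\lambda_i+\tau}.
$$
In particular, $\|B\|\le1$, $\sum_i\mu_i\le2T$ and $\operatorname{tr}B\le T/\tau\le n_1/2$.

If $\lambda_i\le4\rho$, then $\mu_i=(1+O(\delta))\lambda_i$. If $\lambda_i>4\rho$, then $\mu_i\ge3\rho$ and $g(\mu_i)=g(\lambda_i)=0$. Hence
$$
\sum_i\mu_ig(\mu_i)=\sum_i\lambda_ig(\lambda_i)+O(\delta)F(f). \tag{10}
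$$

**Polynomial approximation.** Let $J(t)$ be the Jackson kernel proportional to $(\sin Kt/\sin t)^6$, normalized to have integral $1$ on $[-\pi/2,\pi/2]$. There it satisfies $J(t)\le CK\min\{1,|Kt|^{-6}\}$, so
$$
\int\big(|Kt|+|Kt|^4\big)J(t)\,dt\le C. \tag{11}
$$
Put $G(\phi)=g(2\tau\sin^2\phi)$. Then $J*G=\sum_{0\le j<3K}a_j\cos2j\phi$, with $|a_j|\le2\|g\|_\infty$. So $(J*G)(\phi)=P(\sin^2\phi)$ for a polynomial $P(x)=\sum_{k<3K}P_kx^k$.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. The absolute values of the coefficients of $\mathsf T_j(1-2x)$ sum to $\mathsf T_j(3)\le6^j$. Therefore
$$
\sum_k|P_k|\le6^{3K}\|g\|_\infty,\qquad\|g\|_\infty\le(2\rho/\lambda_0)^2f(\lambda_0)=\delta^6K^4f(\lambda_0). \tag{12}
$$

We bound the approximation error at $\mu=2\tau\sin^2\phi$ in two ways.

First, $G(\phi)=g(2\tau s(\phi)^2)$, where $s(\phi)=\max\{|\sin\phi|,1/(\delta K)\}$. Shifting $\phi$ by $t$ changes $s$ by a factor of at most $1+u$, where $u=\delta K|t|$. So $f$ changes by a factor of at most $(1+u)^4$, and $\chi$ changes by at most $4u$. Thus $|G(\phi+t)-G(\phi)|\le C(u+u^4)f(\mu)$, and (11) gives
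$$
\big|P\big(\tfrac{\mu}{2\tau}\big)-g(\mu)\big|\le C\delta f(\mu).
$$

Second, if $\mu\ge3\rho$, then $G(\phi+t)=0$ for $|t|\le\sqrt\delta/5$. In that case (11) and (12) give
$$
\big|P\big(\tfrac{\mu}{2\tau}\big)-g(\mu)\big|\le\frac{C\|g\|_\infty}{K^4\delta^2}\le C\delta f(\lambda_0).
$$

Use the first bound when $\lambda_i\le4\rho$ and the second otherwise. This yields
$$
2\tau\sum_kP_k\operatorname{tr}B^{k+1}=\sum_i\mu_iP(b_i)=\sum_i\mu_ig(\mu_i)+O(\delta)\big(F(f)+Tf(\lambda_0)\big). \tag{13}
$$

**The estimator.** Compute $U_1,\dots,U_{3K}$ from the transformed third group, and set
$$
\hat F(f)=\sum_i\hat\lambda_i\,(\chi f)(\hat\lambda_i)+2\tau\sum_kP_kU_{k+1}.
$$
By Lemma C.1, $|U_k-\operatorname{tr}B^k|\le\sqrt n$ for all $k\le3K$, except with probability $18K^24^{3K}/n$. Note that $4^{3K}\le6^{3K}\le n^{0.27}$. By (12), replacing the traces in (13) by their estimates costs at most
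$$
2\tau\,n^{0.77}K^4f(\lambda_0)\le\delta\,Tf(\lambda_0)
$$
for large $n$. Together with (9), (10) and (13), this proves the error bound. None of the exceptional events depends on $f$, and their total probability is below $n^{-1/2}$ for large $n$. ∎

## D The Upper Bound

### D.1 The rule

Fix $0<\eta\le\frac14$, and apply Lemma 4.3 with $\delta=\eta^3$. Let $p=\lceil\eta S\rceil$ and $a=\min\{\lambda_0,\hat T/d\}$. Set $m=1$ for part (b) of Theorem 4.1, and $m=\lceil(1-3\eta)S\rceil$ for parts (a) and (c). Define
$$
A_0=\mathsf B(\lambda_0,\lambda_0,p),\qquad A_1=\mathsf B(\hat T/d,\hat T,p),\qquad A_2=\mathsf B(\eta^4a,\lambda_0/\eta^2,m).
$$
The first schedule controls the additive error in Lemma 4.3. The second protects against the failure of that lemma. The third covers the blind band.

Put $S_1=S-2(p-1)-(m-1)\ge\eta S$. Let $A_3$ minimize $\hat F(r^2_{A\cup A_0})$ over $A\in\mathcal A_{S_1}$. A minimizer exists because the objective is continuous in the levels on $[0,\infty]^{S_1-1}$. The rule outputs
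$$
\hat A=A_0\cup A_1\cup A_2\cup A_3\in\mathcal A_S .
$$
Write $X=W_\Sigma(\hat A)/W^*_\Sigma(S)$, and let $\mathcal E$ be the event of Lemma 4.3.

### D.2 Proof of the upper bounds in Theorem 4.1

**Outside $\mathcal E$.** Lemma 3.3, applied to $A_1$, gives for $\lambda\le T$
$$
\lambda\,r_{\hat A}(\lambda)^2\le\Big(\frac{\log d+16}{2p}\Big)^2\Big(\lambda+\frac{\hat T}d+\frac{\lambda T}{\hat T}\Big).
$$
The ratio $\hat T/T$ is a convex combination of variables distributed as $\chi^2_{n_1}/n_1$. So $\mathbb E[\hat T/T]=1$, and $\mathbb E[T/\hat T]\le2$ by convexity. Summing over the eigenvalues and using (1) gives $\mathbb EX^2\le C_\eta(\log d+16)^2$. By Cauchy–Schwarz, and since $d=\kappa n\log^2n$,
$$
\mathbb E[X\mathbf 1_{\mathcal E^c}]\le C_\eta n^{-1/4}\big(\log(2+\kappa)+\log n\big). \tag{14}
$$

**On $\mathcal E$.** Let $A^*$ attain $W_\Sigma^*(S_1)$. Put $f^*=r^2_{A^*\cup A_0}$ and $\hat f=r^2_{A_3\cup A_0}$. At $\lambda_0$, both are at most $\beta=64/(\eta S)^2$. Define
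$$
T_0=\sum_{\lambda_i<\lambda_0}\lambda_i,\qquad Z=\sum_{0<\lambda_i<\lambda_0}\lambda_i\,r_{\hat A}(\lambda_i)^2 .
$$
Then $F(f^*)\le W^*_\Sigma(S_1)^2+\beta T_0$ and $W_\Sigma(\hat A)^2\le F(\hat f)+Z$. Since $\hat F(\hat f)\le\hat F(f^*)$, Lemma 4.3 gives
$$
F(\hat f)\le(1+3\delta)F(f^*)+3\delta\beta T .
$$
Combining these with Lemma 3.2 and (1), we obtain
$$
X^2\le(1+3\eta^3)\Big(\frac S{S_1}\Big)^{24}+C\eta+\frac{CT_0}{\eta^2T}+\frac Z{T(r_S^*)^2}. \tag{15}
$$

**Part (b).** Here $S_1\ge(1-2\eta)S$ and $T_0\le d\lambda_0\le C_\eta\kappa T$. Lemma 3.3, applied to $A_0$, gives $Z\le\beta d\lambda_0$. So on $\mathcal E$,
$$
X^2\le(1+3\eta^3)(1-2\eta)^{-24}+C\eta+C_\eta\kappa ,
$$
uniformly in $\Sigma$ and $S$. Combine this with (14), let $n\to\infty$ and $\kappa\to0$, and then let $\eta\to0$.

**Parts (a) and (c).** The first three terms of (15) are at most $C_\eta$. Since $\lambda_0/a\le\max\{1,C_\eta\kappa\}$, the parameter $h$ of $A_2$ satisfies
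$$
h\le\frac{\log(2+\kappa)+C_\eta}{2(1-3\eta)S}.
$$
For $\eta^2a\le\lambda\le\lambda_0$, Lemma 3.3 gives $r_{\hat A}(\lambda)\le h(\frac14+\eta)$. For $\lambda<\eta^2a$, it gives $\lambda\,r_{\hat A}(\lambda)^2\le h^2\eta^2a$. Since $da\le2T$ on $\mathcal E$,
$$
Z\le Th^2\big[(\tfrac14+\eta)^2+2\eta^2\big]\le Th^2(\tfrac14+3\eta)^2 .
$$
So on $\mathcal E$,
$$
X\le C_\eta+\frac{1+12\eta}{1-3\eta}\cdot\frac{\log(2+\kappa)}{8S\,r_S^*}. \tag{16}
$$

Take $\eta=\frac14$ and use $Sr^*_S\ge\frac12$. Then (14) and (16) give $\mathcal R\le C\log(2+\kappa)$. Every schedule also has $X\le2S$, by (1) and $r_A\le1$. This proves the upper bound in part (a).

In part (c) we have $S\to\infty$, so $8Sr_S^*\to\pi^2$. Divide (14) and (16) by $\log\kappa$, take the upper limit, and then let $\eta\to0$. ∎

## E Proofs for the Examples

### E.1 Proof of Theorem 6.1

Put $\epsilon=\sqrt{n/d}$. The ratio of errors is always at least $1$, so we may assume that $S\ge2$ and that $\epsilon$ is below a small absolute constant.

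By [20], with probability at least $1-2e^{-n/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt d-2\sqrt n,\sqrt d+2\sqrt n]$. On this event, every nonzero eigenvalue of $\hat\Sigma$ is $(1+O(\epsilon))\epsilon^{-2}$.

By optimality, the relative error of $\hat A$ is at most that of $\mathsf C(\epsilon^{-2},S)$ at one of these eigenvalues. Using Lemma 3.1(d) twice, and then Lemma 3.1(b), we get
$$
r_{\hat A}(\epsilon^{-2})\le(1+C\epsilon)\frac{\pi^2}{8S},\qquad v_{\hat A}(\epsilon^{-2})\le\Big(1+C\epsilon+\frac CS\Big)\frac{\pi^2}{4S}.
$$

Let $k$ be the number of levels of $\hat A$ that are at most $1$. At the eigenvalue $\epsilon^{-2}$, the steps above $\sigma_k$ cover an angle of at least $\pi/2-\epsilon$, and there are at most $S-k$ of them. Hence $v_{\hat A}(\epsilon^{-2})\ge(\pi/2-\epsilon)^2/(S-k)$. Comparing the two bounds gives $k\le C(\epsilon S+1)$.

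At the true eigenvalue $1$, the lowest $k+1$ steps cover an angle of at least $\pi/4$. So $r_{\hat A}(1)\ge v_{\hat A}(1)/4\ge c/(k+1)$. Dividing by $r^*_S\le\pi^2/(8S)$ gives a ratio of at least $cS/(\epsilon S+1)$. ∎

### E.2 Proof of Theorem 6.2

Take $\Sigma=I-(1-t)\mathbf u\mathbf u^\top$, with $\mathbf u$ a uniform unit vector and $0<t<1$. As in Appendix B.3, the rule acts as a randomized function of the Gram matrix, which is distributed as
$$
\sum_{i<d}\mathbf z_i\mathbf z_i^\top+t\,\mathbf z_d\mathbf z_d^\top .
$$
Since $d-1\ge n$, the first sum has a Lebesgue density on symmetric matrices. By continuity of translation in $L^1$, the Gram law converges in total variation as $t\to0$. So does the law of $\hat A$.

Consequently there is $\sigma_*>0$ such that, for all small $t$, the schedule $\hat A$ has no level below $\sigma_*$ with probability at least $\frac12$. On that event, $1-r_{\hat A}(t)\le\cos\Delta_1\le\sqrt t/\sigma_*$. Since $\psi$ is nonnegative and decreasing on $(0,1]$, this gives $\mathrm{KL}_\Sigma(\hat A)\ge\sigma_*^2/(4t)$ for small $t$.

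The two-step schedule $A=\{t^{1/4}\}$ has
$$
1-r_A(1)=1-r_A(t)=\frac{t^{1/4}}{1+\sqrt t},
$$
so $\mathrm{KL}_\Sigma(A)\le2d/\sqrt t$. The expected ratio, averaged over $\mathbf u$, is therefore at least $\sigma_*^2/(16d\sqrt t)$. This diverges as $t\to0$. ∎
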